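\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\tcbset{colback=gray!10!white,colframe=black,boxrule=0.5pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{remark*}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathtt{e}}
\DeclareMathOperator{\diam}{diam}

\title{Short Proofs for Reconstruction under\\ Approximate Distance Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a hidden point must be located from adversarially perturbed distances to query points. Moran and Nesterova proved that in a bounded convex Euclidean set, under small positive additive noise, no finite number of queries attains the limiting error. The only exception is an interval with no multiplicative noise. Their proof rests on a long analysis of rotations of a regular simplex. We prove the theorem in full in about a page, with one responder strategy for all noise regimes and no rotations. The strategy needs only the strict triangle inequality and compactness. We also give a short proof of their formula for the limiting error in compact metric spaces. Its stated extension to all totally bounded spaces is false; we give a counterexample and a corrected statement.
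\end{abstract}

\section{Introduction}

The \emph{reconstruction game} of Moran and Nesterova~\cite{MN} is played between a reconstructor, who wants to find a secret point of a metric space, and a responder, who reports inexact distances to it. Their paper has two main theorems, and we simplify the proofs of both.

\paragraph{The limiting error (Theorem~\ref{thm:limit}).}
The first identifies the error achievable with arbitrarily many queries. One diagonal argument replaces the net estimates, the hyperspace of compact sets, and the right-continuity lemma of the original proof. The statement itself needs a correction for non-compact spaces.

\paragraph{Pseudo-finiteness (Theorem~\ref{thm:pseudo}).}
The second says that in convex sets the limit is not reached in finite time. It accounts for most of the technical work in~\cite{MN}, and its new proof is our main contribution. The responder need not work out where to move its simplex: almost every small translation will do, and compactness makes the gain uniform over all queries.

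\subsection{Problem Setup and Main Results}

Fix a nonempty metric space $(X,d)$ and noise parameters $\epsilon,\delta\ge0$. Throughout,
\[
\lambda:=1+\epsilon,\qquad D:=(2+\epsilon)\delta=\lambda\delta+\delta .
\]

\begin{tcolorbox}[title=The Reconstruction Game]
A point $x$ is \emph{consistent} with a query $q\in X$ and an answer $a\in\RR$ if
\begin{equation}\label{eq:consistent}
a\le\lambda\,d(q,x)+\delta\qquad\text{and}\qquad d(q,x)\le\lambda a+\delta .
\end{equation}
In each of $T$ rounds, the reconstructor adaptively picks a query and the responder picks an answer. The \emph{feasible region} $\Phi_t$ is the set of points of $X$ consistent with the first $t$ rounds; the responder must keep it nonempty. Finally the reconstructor guesses a point $z\in X$ and incurs the error $\sup_{x\in\Phi_T}d(z,x)$.
\end{tcolorbox}

Let $\OPT_X(T,\epsilon,\delta)$ be the infimum, over reconstructors, of the worst-case error.\footnote{As in~\cite{MN}, we take the reconstructor to be deterministic. Our responder strategies succeed against every sequence of queries and every guess, so randomization does not help when the secret is chosen after the guess.} Extra answers can be ignored, so this quantity is non-increasing in $T$. Its limit is denoted by $\OPT_X(\epsilon,\delta)$.

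\subsection{Optimal Reconstruction Distance}

The \emph{Chebyshev radius} of a nonempty set $S\subseteq X$ and the \emph{diameter-radius profile} of $X$ are
\[
r(S):=\inf_{z\in X}\sup_{x\in S}d(z,x),\qquad
\e_X(s):=\sup\{r(S):\emptyset\ne S\subseteq X,\ \diam S\le s\}.
\]

\begin{tcolorbox}[title=The Limiting Error]
\begin{theorem}[{corrected form of \cite[Theorem 2]{MN}}]\label{thm:limit}
If $X$ is totally bounded, with completion $\hat X$, then for all $\epsilon,\delta\ge0$,
\[
\e_X(D)\le\OPT_X(\epsilon,\delta)\le\e_{\hat X}(D).
\]
In particular, $\OPT_X(\epsilon,\delta)=\e_X(D)$ when $X$ is compact. Whether or not $X$ is compact, if two of its points are at distance $D$, then $D/2\le\OPT_X(\epsilon,\delta)\le D$.
\end{theorem}
\end{tcolorbox}

In~\cite{MN} the equality $\OPT_X(\epsilon,\delta)=\e_X(D)$ is asserted for every totally bounded space. Example~\ref{ex:counter} refutes this. For each such space, however, the equality does hold outside a countable set of values of $D$ (see the end of Section~\ref{sec:limit}).

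\subsection{Excess Reconstruction Error}

The space $X$ is \emph{$(\epsilon,\delta)$-pseudo-finite} if $\OPT_X(T,\epsilon,\delta)=\OPT_X(\epsilon,\delta)$ for some finite $T$. By the dimension of a convex set we mean that of its affine span.

\begin{tcolorbox}[title=Pseudo-Finiteness of Convex Sets]
\begin{theorem}[{\cite[Theorem 6]{MN}}]\label{thm:pseudo}
Fix $\epsilon\ge0$ and a bounded convex subset $X$ of a Euclidean space, of dimension $n\ge1$. For every sufficiently small $\delta>0$, the space $X$ is $(\epsilon,\delta)$-pseudo-finite if and only if $\epsilon=0$ and $n=1$.
\end{theorem}
\end{tcolorbox}

The set $X$ need not be closed.

\begin{remark*}
The original proof also bounds the excess error from below, exponentially in $T$ for $\epsilon>0$ and doubly exponentially for $\epsilon=0$. Our strategy gives bounds of the same two forms, with weaker constants (Proposition~\ref{prop:rates}). They are not needed for Theorem~\ref{thm:pseudo}.
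\end{remark*}

\paragraph{Organization.}
Section~\ref{sec:examples} gives the counterexample, Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:related} discusses earlier work. The proofs occupy Sections~\ref{sec:facts}--\ref{sec:pseudo}. Appendix~\ref{app:rates} derives the rates.

\section{Examples}\label{sec:examples}

Without compactness, either inequality in Theorem~\ref{thm:limit} can be strict. In both examples, $\epsilon\ge0$ and $\delta>0$ are arbitrary.

\begin{example}[Two segments with missing endpoints]\label{ex:counter}
The totally bounded space
\[
X=\{(0,s):0<s\le D/10\}\ \cup\ \{(D,-s):0<s\le D/10\}\subset\RR^2
\]
has $\e_X(D)\le D/10$ and $\OPT_X(\epsilon,\delta)\ge D$.
\end{example}

\begin{proof}
Points on different segments are more than $D$ apart. So a set of diameter at most $D$ lies in one segment, and $\e_X(D)\le D/10$.

Given a query $q\in X$, let $d_1\le d_2$ be its distances to the missing endpoints $(0,0)$ and $(D,0)$. Since $q$ is off the line through them, $d_2<d_1+D\le\lambda(\lambda d_1+\delta)+\delta$. Hence an answer slightly below $\lambda d_1+\delta$ makes both inequalities in~\eqref{eq:consistent} strict at both endpoints. After finitely many such answers, all points of $X$ close enough to either endpoint are still feasible. Thus $\Phi_T$ meets both segments, and every guess has error greater than $D$.
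\end{proof}

The step of~\cite{MN} that fails here is the identity $\e_X=\e_{\hat X}$ in their Appendix~A.1. Approximating a subset of $\hat X$ by points of $X$ may increase its diameter.

\begin{example}[A point and a segment]
Let $X=\{0\}\cup(D,\,1.1D]\subset\RR$. No answer to the query $0$ is consistent with both $0$ and a point beyond $D$, so $\OPT_X(\epsilon,\delta)\le D/10$. The set $\{0,D\}\subset\hat X$ shows that $\e_{\hat X}(D)=D$.
\end{example}

\section{Technical Overview}\label{sec:overview}

\paragraph{Theorem~\ref{thm:limit}.}
The reconstructor queries a dense sequence of points. If the responder could maintain a large error for arbitrarily long, a limit of its answer sequences would maintain that error forever. But the points consistent with a dense set of queries form a set of diameter at most $D$.

\paragraph{Theorem~\ref{thm:pseudo}.}
As in~\cite{MN}, the responder protects small balls around the vertices of a regular simplex of edge length $D$. The triangle inequality lets it keep the vertices feasible. When the inequality is strict, there is room for balls too. This is the case whenever the query avoids the lines through the edges, which in dimension at least two can be arranged by an arbitrarily small translation. For $\epsilon>0$ the query only has to avoid the vertices.

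The difficulty is that the new radius must not depend on the query. Moran and Nesterova achieve this by explicit motions. For $\epsilon=0$ they use a rotation, and must show that it preserves the nearest and farthest vertices. We observe instead that the room gained by the \emph{best} small translation is a continuous positive function of the query. It may tend to zero as the query goes to infinity, but $X$ is bounded, so it has a positive lower bound on all queries that can occur.

\section{Related Work}\label{sec:related}

\paragraph{The Responder's Perspective.}
Limits on what noisy answers can conceal go back to Dinur and Nissim~\cite{DN}. The work closest to ours is~\cite{MN}. From it we take the consistency criterion (Lemma~\ref{lem:pair}, in an equivalent form), the lower bound in Theorem~\ref{thm:limit}, the idea of protecting balls around a moving simplex, and the use of translations when $\epsilon>0$. Filmus, Moran and Nesterova~\cite{FMN} adapt the strategy to linear queries, again by rotating the simplex. The new ingredient here is Lemma~\ref{lem:slack}, which shows that translations suffice in both noise regimes and removes the need to compute them.

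\paragraph{The Reconstructor's Perspective.}
The diameter bound for a dense set of queries and the two-query strategy on a line are also from~\cite{MN}. Our passage from infinitely many queries to finitely many is the standard diagonal argument, applied to the answers. For linear queries, \cite{FMN} proves a doubly exponential upper bound on the excess error; we do not study upper bounds on rates. Everything we use from these papers is proved below.

\section{General notation and basic facts}\label{sec:facts}

We write $|\cdot|$ for the Euclidean norm and $B(v,\alpha)$ for the closed Euclidean ball with center $v$ and radius $\alpha$. Beyond textbook facts, we use one classical result, which is also used in~\cite{MN}.

\begin{theorem*}[Jung~\cite{Jung}]
A subset of $\RR^n$ of diameter at most $D$ lies in a closed ball of radius
$R:=D\sqrt{n/(2n+2)}$, the circumradius of a regular $n$-simplex of edge length $D$.
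\end{theorem*}

\begin{lemma}[Consistency criterion]\label{lem:pair}
Let $q$ be a query and $S$ a nonempty set. Some answer to $q$ is consistent with every point of $S$ if and only if
\begin{equation}\label{eq:pair}
d(q,y)\le\lambda^2d(q,x)+D\qquad\text{for all }x,y\in S.
\end{equation}
\end{lemma}

\begin{proof}
If $a$ is such an answer, then $d(q,y)\le\lambda a+\delta\le\lambda^2d(q,x)+D$. Conversely, take $a=\lambda\inf_{x\in S}d(q,x)+\delta$. The first inequality in~\eqref{eq:consistent} holds on $S$ by definition, and the second by~\eqref{eq:pair}.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

\paragraph{Lower Bound.}
A nonempty set $S\subseteq X$ of diameter at most $D$ satisfies~\eqref{eq:pair} for every $q$, by the triangle inequality. The responder can therefore keep $S$ feasible forever and force error at least $r(S)$.

\paragraph{Upper Bound.}
Since $X$ is totally bounded, $\hat X$ is compact and $X$ contains a dense sequence $q_1,q_2,\dots$. Suppose that $\e_{\hat X}(D)<\rho<\OPT_X(\epsilon,\delta)$. Then for each $T$ there are answers $a^T_1,\dots,a^T_T$ to $q_1,\dots,q_T$ whose feasible region $F_T$ lies in no open ball of radius $\rho$ centered in $X$. All these answers belong to $[-\delta,\lambda\diam X+\delta]$. By diagonalization, restrict $T$ to a subsequence along which $a_t^T\to a_t$ for every $t$.

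Let $S$ be the set of points of $\hat X$ consistent with all pairs $(q_t,a_t)$. Passing to the limit in~\eqref{eq:consistent} shows that
\begin{equation}\label{eq:cluster}
\text{every subsequential limit of points $x_T\in F_T$ belongs to $S$.}
\end{equation}
In particular $S\neq\emptyset$. For $x,y\in S$, applying~\eqref{eq:pair} with $q_t$ arbitrarily close to $x$ gives $d(x,y)\le D$. As $\e_{\hat X}(D)<\rho$ and $X$ is dense in $\hat X$, the set $S$ lies in an open ball $U\subseteq\hat X$ of radius $\rho$ centered in $X$. Choose $x_T\in F_T\setminus U$. These points have a subsequential limit outside $U$, contradicting~\eqref{eq:cluster}.

Finally, $\e_{\hat X}(D)\le D$ because any point of a set can serve as its center, and a pair of points at distance $D$ has radius at least $D/2$. This gives the last assertion. \qed

\begin{remark*}
If $S\subseteq\hat X$ has diameter at most $D$, then $\{x\in X:d(x,S)<\eta\}$ has diameter at most $D+2\eta$, and its closure contains $S$. Hence $\e_{\hat X}(D)\le\e_X(D+2\eta)$ for all $\eta>0$. So the two bounds in Theorem~\ref{thm:limit} agree unless $D$ is one of the at most countably many discontinuities of the monotone function $\e_X$.
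\end{remark*}

\section{Proof of Theorem~\ref{thm:pseudo}}\label{sec:pseudo}

Identify the affine span of $X$ with $\RR^n$, and put $L:=\diam X$. Let $\Delta=\{u_0,\dots,u_n\}$ be the vertex set of a regular simplex of edge length $D$ centered at the origin, so that $|u_i|=R$ and $\sum_iu_i=0$. Since $X$ has nonempty interior, for all sufficiently small $\delta>0$ there are $v_0\in X$ and $\alpha_0>0$ with
\begin{equation}\label{eq:small}
B(v_0,R+\alpha_0)\subseteq X.
\end{equation}

The completion $\hat X$ is the closure of $X$. By Jung's theorem, a subset of $\hat X$ of diameter at most $D$ lies in a ball of radius $R$. We may center this ball in $\hat X$, since projecting the center onto a closed convex set does not increase its distance to any point of that set. Theorem~\ref{thm:limit} therefore gives
\begin{equation}\label{eq:jung}
\OPT_X(\epsilon,\delta)\le R.
\end{equation}

\subsection{Case $\epsilon>0$ or $n\ge2$ (translation strategy)}

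Define the \emph{slack} of a point $p\in\RR^n$ as the margin by which $\Delta$ satisfies~\eqref{eq:pair} at $p$:
\[
\sigma(p):=\min_{0\le i,j\le n}\bigl(\lambda^2|p-u_i|+D-|p-u_j|\bigr).
\]

\begin{lemma}[Uniform slack]\label{lem:slack}
For every $\alpha>0$,
\[
m(\alpha):=\min_{|p|\le L}\ \max_{|w|\le\alpha/2}\ \sigma(p-w)>0.
\]
\end{lemma}

\begin{proof}
The terms of $\sigma(p)$ with $i=j$ are at least $D>0$. For $i\ne j$,
\[
|p-u_j|\ \le\ |p-u_i|+D\ \le\ \lambda^2|p-u_i|+D.
\]
The first inequality is strict if $p$ is off the line $u_iu_j$, and the second if $\epsilon>0$ and $p\ne u_i$. Since $n\ge2$ or $\epsilon>0$, it follows that $\sigma>0$ on a dense subset of $\RR^n$. So the inner maximum is positive for every $p$. It is Lipschitz in $p$ because $\sigma$ is, and hence has a positive minimum on the compact ball $|p|\le L$.
\end{proof}

Starting from $\alpha_0$, define positive numbers, independent of the play, by
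\begin{equation}\label{eq:recursion}
\alpha_{t+1}:=\min\Bigl\{\frac{\alpha_t}{2},\ \frac{m(\alpha_t)}{1+\lambda^2}\Bigr\}.
\end{equation}
The responder maintains nested balls $V_t=B(v_t,\alpha_t)\subseteq X$ such that $\Delta+V_t\subseteq\Phi_t$, where $\Delta+V_t=\bigcup_iB(v_t+u_i,\alpha_t)$.

\paragraph{Base Case.}
For $t=0$ this follows from~\eqref{eq:small}.

\paragraph{Inductive Step.}
Let $q\in X$ be the next query. Since $|q-v_t|\le L$, Lemma~\ref{lem:slack} gives a point $v_{t+1}$ within $\alpha_t/2$ of $v_t$ with $\sigma(q-v_{t+1})\ge m(\alpha_t)$. Then $V_{t+1}\subseteq V_t$, so $\Delta+V_{t+1}$ is consistent with all earlier answers. Any $x,y\in\Delta+V_{t+1}$ are within $\alpha_{t+1}$ of vertices of $\Delta+v_{t+1}$, so
\[
\lambda^2|q-x|+D-|q-y|\ \ge\ \sigma(q-v_{t+1})-(1+\lambda^2)\alpha_{t+1}\ \ge\ 0.
\]
By Lemma~\ref{lem:pair}, some answer to $q$ keeps all of $\Delta+V_{t+1}$ feasible.

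\paragraph{The Final Guess.}
Let $z$ be the guess after $T$ rounds. As $\sum_iu_i=0$, some $i$ has $\langle v_T-z,u_i\rangle\ge0$, and hence $|v_T+u_i-z|\ge R$. The feasible ball $B(v_T+u_i,\alpha_T)$ then contains a point at distance at least $R+\alpha_T$ from $z$. With~\eqref{eq:jung}, this gives for every $T$
\begin{equation}\label{eq:excess}
\OPT_X(T,\epsilon,\delta)\ \ge\ R+\alpha_T\ >\ R\ \ge\ \OPT_X(\epsilon,\delta).
\end{equation}
Thus $X$ is not pseudo-finite.

\subsection{Case $\epsilon=0$ and $n=1$ (two queries)}

Here $R=D/2$, so by~\eqref{eq:small} the reconstructor can query $q_1,q_2\in X$ with $q_2-q_1>D$. If $x<y$ are both feasible afterwards, then~\eqref{eq:pair} gives
\[
\min\{y-x,\ |2q_k-x-y|\}=\bigl||q_k-x|-|q_k-y|\bigr|\le D\qquad(k=1,2).
\]
If $y-x>D$, both queries would lie within $D/2$ of $(x+y)/2$, which is impossible. Hence $\diam\Phi_2\le D$, and $\OPT_X(2,0,\delta)\le\e_X(D)\le\OPT_X(0,\delta)$. Thus $X$ is pseudo-finite. \qed

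\begin{thebibliography}{9}
\bibitem{DN} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. In \emph{Proceedings of the 22nd ACM Symposium on Principles of Database Systems}, 202--210, 2003.

\bibitem{FMN} Y.~Filmus, S.~Moran and E.~Nesterova. Optimal reconstruction from linear queries. In \emph{Proceedings of the 39th Conference on Learning Theory}, PMLR 336:2428--2476, 2026. arXiv:2605.19625.

\bibitem{Jung} H.~W.~E.~Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{J. Reine Angew. Math.} 123:241--257, 1901.

\bibitem{MN} S.~Moran and E.~Nesterova. Reconstruction and secrecy under approximate distance queries. In \emph{Advances in Neural Information Processing Systems 38}, 2025. Numbering refers to arXiv:2511.06461.
\end{thebibliography}

\appendix
\section{Technical Results: explicit rates}\label{app:rates}

Neither theorem depends on this appendix. Estimating $m(\alpha)$ turns~\eqref{eq:excess} into an explicit bound.

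\begin{proposition}\label{prop:rates}
In the setting of Section~\ref{sec:pseudo}, put $\kappa:=\frac{\lambda^2-1}{16(\lambda^2+1)}$ and $K:=4096L^2/D$. Then
\[
\OPT_X(T,\epsilon,\delta)-\OPT_X(\epsilon,\delta)\ \ge\
\begin{cases}
\alpha_0\,\kappa^T&\text{if }\epsilon>0,\\[2pt]
K(\alpha_0/K)^{2^T}&\text{if }\epsilon=0\text{ and }n\ge2.
\end{cases}
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:excess} it suffices to bound $\alpha_T$. Fix $0<\alpha\le\alpha_0$ and $|p|\le L$, and put $W:=B(p,\alpha/2)$ and $h:=\alpha/16$.

\emph{Case $\epsilon>0$.} The balls $B(u_i,h)$ cover at most a fraction $(n+1)8^{-n}<1$ of the volume of $W$. A point of $W$ outside them has slack at least $(\lambda^2-1)h$. Hence $m(\alpha)\ge(\lambda^2-1)\alpha/16$, and~\eqref{eq:recursion} gives $\alpha_{t+1}\ge\kappa\alpha_t$.

\emph{Case $\epsilon=0$, $n\ge2$.} The points of $W$ within $h$ of a given line lie in a cylinder of radius $h$ and height $\alpha$. The ball $W$ contains a double cone of radius $8h$ and total height $\alpha$, so these points fill at most a fraction $n8^{1-n}$ of $W$. Since $\binom{n+1}{2}n8^{1-n}\le3/4$ for $n\ge2$, some $p'\in W$ is at distance at least $h$ from every line $u_iu_j$.

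Fix $i\ne j$, let $\mu=(u_i+u_j)/2$, and let $\phi$ be the angle between $p'-\mu$ and $u_i-u_j$. By~\eqref{eq:small}, $|p'-\mu|\le L+\alpha/2+R\le2L$, so $\sin\phi\ge h/(2L)$. Using $|p'-u_i|+|p'-u_j|\ge2|p'-\mu|$, we get
\[
|p'-u_j|-|p'-u_i|
=\frac{2\langle p'-\mu,\,u_i-u_j\rangle}{|p'-u_i|+|p'-u_j|}
\le D|\cos\phi|\le D-\frac D2\sin^2\phi\le D-\frac{Dh^2}{8L^2}.
\]
The terms of $\sigma(p')$ with $i=j$ equal $D$, so $m(\alpha)\ge Dh^2/(8L^2)=2\alpha^2/K$. Since $\alpha_0,D\le L$, we have $\alpha_t/K\le1/2$, and~\eqref{eq:recursion} gives $\alpha_{t+1}/K\ge(\alpha_t/K)^2$.
\end{proof}

\end{document}
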